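# Asymptotic Sufficiency of the Supermatrix for Ancient Clocklike Radiations

Claude

*Autonomous unpublished manuscript*

## Abstract

The site pattern counts of a concatenated alignment determine the species tree under the multispecies coalescent, but they omit the linkage between sites. We ask when this omission matters for an ancient radiation, in which a fixed number of species diverge within a bounded number of coalescent units, a fixed number of substitutions per site before the present. We assume a molecular clock, one known population size, a known reversible substitution model, and sites at Poisson positions. The answer depends on $\kappa=\theta^2/\rho$, where $\theta$ and $\rho$ are the scaled substitution and recombination rates per site. As $\kappa\to0$, the posterior distribution over finitely many species trees, computed from the counts alone, converges to the exact posterior given the ordered alignment. For unlinked loci of length $1/\rho$ and for the sequentially Markov coalescent SMC′, convergence is uniform in the alignment length and in the candidate trees, however short their branches. For the full coalescent with recombination, we prove it for each fixed set of candidates. On three taxa under the Jukes–Cantor model, the supermatrix rooted triple therefore attains, in the limit, the smallest error probability of any method. Conversely, for three taxa under Jukes–Cantor and SMC′, the best use of the counts needs more sequence than the best use of the alignment by a factor of order $\min\{\sqrt{1+\kappa},1/f\}$, where $f$ is the length of a short internal branch.

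**Key words:** concatenation, multispecies coalescent, recombination, Fisher information, composite likelihood, rooted triple.

## Introduction

A concatenation analysis makes two simplifications. It reduces the data to a table of site pattern counts, and it fits a single gene tree to that table. The second step can be misleading when there is incomplete lineage sorting (Kubatko and Degnan 2007; Roch and Steel 2015). DeGiorgio and Degnan (2010) showed that the first step preserves enough information for consistency: their SuperMatrix Rooted Triple (SMRT) method recovers a clocklike species tree from the counts. Other consistent methods based on counts followed (Chifman and Kubatko 2014; Dasarathy et al. 2015; Allman et al. 2019; Wascher and Kubatko 2021).

Consistency does not tell us how much information is lost. DeGiorgio and Degnan (2010) found that SMRT converges slowly on short branches, and later work suggests that the reduction to counts can be costly. With long nonrecombining loci, comparing sequences locus by locus resolves a short branch from fewer loci than are used by concatenated distances (Mossel and Roch 2017; Dasarathy et al. 2022). For three species, Zhu and Yang (2021) found full likelihood considerably more efficient than concatenation. On the other hand, Springer and Gatesy (2016) argued that recombination leaves segments too short to yield useful gene trees for deep divergences. Bryant and Hahn (2020) review this debate. Likelihoods that treat linked sites as independent can be consistent (Wiuf 2006), but to our knowledge none has been proved to match the full likelihood for species trees.

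Here, we prove such a result for ancient radiations, assuming a clock, a known common population size, and a known substitution model. Let $\theta$ and $\rho$ be the substitution and recombination rates per site per coalescent unit, and put

$$\kappa=\theta^2/\rho .$$

As $\kappa\to0$, the counts become asymptotically sufficient, in the spirit of Le Cam (1986), for choosing among finitely many species trees (Theorem 3). This limit holds whenever $\theta\to0$ at a fixed ratio of substitution to recombination. Under two standard models of linkage, the result covers arbitrarily short branches and arbitrarily long alignments. Under the full coalescent with recombination, it covers fixed candidate trees. For three taxa under the Jukes–Cantor (JC) model, we deduce that SMRT is asymptotically optimal among all methods (Corollary 4). For the same case under SMC′, we determine the order of the loss from concatenation for every $\kappa$ (Theorem 5).

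## Methods

### Ancient Radiations

Time runs backward in coalescent units, and one sequence is sampled from each of $n\ge3$ species. A species tree $\sigma$, possibly with polytomies, is given by its pairwise divergence times $\tau_{ij}\in[0,h]$. The present is at time $-T$, and the depth $t_0=\theta T$ in substitutions per site is fixed. The distance between two species trees is $\max_{i,j}|\tau_{ij}-\tau'_{ij}|$.

### Linkage

Each position $x\in[0,L]$ has a gene tree $g_x$ distributed according to the multispecies coalescent. We consider three models for the dependence between positions.

- **Unlinked loci (UL).** The genome consists of nonrecombining loci of length $1/\rho$ with independent gene trees.
- **SMC′** (McVean and Cardin 2005; Marjoram and Wall 2006). As $x$ increases, the gene tree is cut at rate $\rho$ per unit of branch length. A free lineage starts at the cut and merges at rate 1 with each line of the old tree in its population, including the line above the root. If it merges with the branch that was cut, nothing changes. Otherwise, the subtree below the cut moves to the point of merger.
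- **Ancestral recombination graph (ARG)** (Hudson 1983). Each pair of lineages in a population merges at rate 1, and each lineage is split by recombination at rate $\rho$ per unit of genome length.

### The Alignment and the Supermatrix

The *alignment* $X$ records the position and site pattern of each column. The *supermatrix* $Y$ records only the number of columns with each pattern. Let $p_g$ be the distribution of a site pattern on gene tree $g$, and let $p_\sigma$ be its average under the multispecies coalescent.

We write $P_\sigma$ for the law of $X$. We write $Q_\sigma$ for the law that $X$ would have if its columns were independent draws from $p_\sigma$. The likelihood under $Q_\sigma$ is proportional to $\prod_\alpha p_\sigma(\alpha)^{Y_\alpha}$, where $\alpha$ ranges over patterns, so it depends on the supermatrix alone. This is the likelihood used for unlinked markers by Bryant et al. (2012).

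On three taxa, the *SMRT rule* chooses the tree supported by the most frequent of the patterns $xxy$, $xyx$, and $yxx$, breaking ties at random. The consistency proof of DeGiorgio and Degnan (2010) reduces maximum likelihood on a triple to this rule.

## Theory

Lemma 1 shows that linkage cannot be detected in alignments of length $O(\theta^{-2})$, which is the length needed to separate two fixed species trees. Shorter branches require longer alignments, and for these we need a different argument. Lemma 2 shows that, at any length, the full likelihood and the supermatrix likelihood respond in almost the same way to a change in the species tree. Theorem 3 turns these facts into a statement about inference. Proofs are given in the Appendix.

We make the following assumptions throughout.

1. The numbers $n$, $h$, and $t_0$ are fixed, $0<\theta\le\min\{1,t_0\}$, and $0<\rho\le1$. All populations have the same size, there is no gene flow, and there is a molecular clock.
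2. Given the gene trees, sites evolve independently under a fixed stationary, irreducible, reversible substitution model. Each site may have an independent rate multiplier, drawn from a fixed distribution with finite support and mean 1.
3. Columns lie at the points of an independent Poisson process of rate 1 on $[0,L]$.
4. Candidate species trees differ only in their divergence times, and hence possibly in topology. The values of $\theta$, $\rho$, and $T$, and the substitution model, are common to all candidates.

The letters $c$ and $C$ denote positive constants that depend only on $n$, $h$, $t_0$, and the substitution model. Their values may change from line to line.

A *rising path* is a family of species trees $\sigma_s$ in which each $\tau_{ij}$ is a nondecreasing, 1-Lipschitz function of $s$. Along such a path, define

$$S=\partial_s\log P_{\sigma_s}(X),\qquad S^\circ=\partial_s\log Q_{\sigma_s}(X),\qquad I(s)=E\,S^2,$$

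with expectations taken under $P_{\sigma_s}$. Thus $I(s)$ is the Fisher information in the whole alignment.

**Lemma 1.** *Under UL, SMC′, or ARG, and for each fixed $D$, the total variation distance between $P_\sigma$ and $Q_\sigma$ tends to 0 as $\kappa\to0$, uniformly in $\sigma$ and in $L\le D^2/\theta^2$.*

**Lemma 2.** *Under UL or SMC′, for every $L$ and almost every point of a rising path,*

$$I(s)\le C(1+\rho L)(1+\sqrt\kappa). \tag{1}$$

*If $\kappa\le1$, then also*

$$E(S-S^\circ)^2\le C\kappa^{1/16}(1+\theta^2L). \tag{2}$$

**Theorem 3.** *Draw the species tree from any prior on $k$ candidates, and draw $X$ from $P_\sigma$. Let $\varepsilon$ be the expected total variation distance between the exact posterior and the posterior computed from the supermatrix likelihood.*

*(a) Under UL or SMC′, if $\kappa\le1/2$, then $\varepsilon\le Ck/\log(1/\kappa)$ for every $L$ and every choice of candidates.*

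*(b) Under ARG, for each fixed set of candidates, $\varepsilon\to0$ as $\kappa\to0$, uniformly in $L$.*

*For any loss function with values in $[0,1]$, acting on the supermatrix posterior gives a Bayes risk within $2\varepsilon$ of the smallest risk attainable from the alignment.*

**Corollary 4.** *Let $n=3$, assume the JC model, and let the species tree be uniform on the three labelings of one resolved tree. The error probability of the SMRT rule exceeds that of the best method by at most $2\varepsilon$. Under UL or SMC′, this excess tends to 0 as $\kappa\to0$, uniformly in $L$ and in the internal branch length.*

The SMRT rule uses no parameter values, whereas the competing method in Corollary 4 may use all of them.

**Theorem 5.** *Let $n=3$, and assume SMC′ and the JC model without rate variation. Let the species tree be uniform on the three labelings with divergence times $h-f$ and $h$, where $f\le c$. Put*

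$$L_{\rm sm}=\frac{1+\kappa}{\theta^2f^2},\qquad L_{\rm all}=\frac{1+\sqrt\kappa+\kappa f}{\theta^2f^2}.$$

*(a) If $L\le cL_{\rm all}$, every method errs with probability at least $1/2$. If $L\ge CL_{\rm all}$, some method, which may use the parameter values, errs with probability at most $0.05$.*

*(b) If $L\le cL_{\rm sm}$, every method based on the supermatrix errs with probability at least $1/2$. If $L\ge CL_{\rm sm}$, the SMRT rule errs with probability at most $0.05$.*

*The ratio $L_{\rm sm}/L_{\rm all}$ is of order $\min\{\sqrt{1+\kappa},1/f\}$.*

## Discussion

### Overview of Results and Implications

In an ancient radiation, changing the gene tree changes the site pattern probabilities by an amount of order $\theta$. One column therefore carries information of order $\theta^2$ about its gene tree. A gene tree persists for about $1/\rho$ columns, so $\kappa$ measures how much can be learned about any one of them.

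When $\kappa$ is small, Theorem 3 shows that the weak signals from linkage do not add up to an advantage over the counts. Under UL and SMC′, this remains true however many gene trees are needed to resolve a branch. The comparison includes gene tree summary methods, coalescent hidden Markov models (Hobolth et al. 2007), and full Bayesian inference. Because the posteriors themselves agree, the supermatrix posterior also gives correct levels of support in the limit.

### Concatenation and Gene Tree Methods

These results concern the likelihood based on $p_\sigma$. They give no support to fitting a single gene tree to the supermatrix. They are also compatible with the gains found by Mossel and Roch (2017) and Zhu and Yang (2021). Theorem 5 shows that a square-root gain of the kind found by Mossel and Roch persists under SMC′ when $\kappa$ is large, and that no analysis of the counts can recover it.

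### Limitations

The results are asymptotic. We have not evaluated the constants or optimized the exponent $1/16$, and the constants deteriorate as $n$ grows or $t_0$ shrinks. Recent radiations, including those simulated by DeGiorgio and Degnan (2010), are outside the regime studied here. We do not treat the estimation of population sizes or rate variation that is correlated along the genome. For $n>3$, we prove that the full table of counts suffices, but not that its triples do. Under ARG, uniformity over arbitrarily short branches remains open.

### Summary

For ancient clocklike radiations under the assumptions above, the reduction to site pattern counts is asymptotically lossless as $\theta^2/\rho\to0$. The loss can be arbitrarily large when $\theta^2/\rho$ is large.

## Appendix

### Preliminaries

A gene tree with coalescence times $u_{ij}$ is *compatible* with $\sigma$ if $u_{ij}\ge\tau_{ij}$ for all pairs. Put $H=h+2$, and let $\|g\|$ be the larger of $H$ and the root time of $g$. Each $u_{ij}-\tau_{ij}$ is a standard exponential variable, so $\Pr(\|g\|>u)\le Ce^{-u}$.

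Every terminal branch has substitution length at least $t_0$. Moreover, the gene tree affects a site only if a substitution occurs above time 0. Hence, for all $g$, $\sigma$, and $\alpha$,

$$p_g(\alpha)\ge c,\qquad |p_g-p_\sigma|\le C\theta\|g\|. \tag{3}$$

Moving each node of $g$ by at most $\xi$ changes $p_g$ by at most $C\theta\xi$.

**A skeleton for SMC′.** The coalescent density of a compatible gene tree is $\exp\{-\int\sum\binom j2\,du\}$, where the sum is over populations and $j$ counts their lines (Rannala and Yang 2003). Multiplying by the density of the free lineage gives the same expression for the graph formed by the tree and that lineage. The reverse move produces the same graph. Thus SMC′ is reversible with respect to the multispecies coalescent.

Consider the move that cuts branch $e$ below time $H$ and attaches it to $e'\ne e$ at time $z\ge0$. It is permitted exactly when the resulting tree is compatible. Its rate density is then $\rho q$, where

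$$q=\int_{y\in e,\ y<\min(z,H)}\exp\Big\{-\int_y^z j(u)\,du\Big\}\,dy, \tag{4}$$

and $j(u)\in[1,n]$ counts the lines in the population of the free lineage. We have $q\le e^{-(z-H)_+}$, so the total rate of these moves is at most $4n^2(H+1)\rho$, whatever the value of $T$.

The remaining moves, which we call *high*, have total rate at most $n\rho\|g\|$. Their rates depend only on the part of the tree above $H$. By reversibility, the rate of entry into $\{\|g\|>u\}$ equals the rate of exit. Therefore, on any fixed interval of length $\ell$,

$$\Pr\big(\max_x\|g_x\|>u\big)\le C(1+\rho\ell)e^{-u/2}. \tag{5}$$

If $e$ is terminal and $z\in[h+1,H]$, then $q\ge2c_0$, where $2c_0=e^{-n(H+1)}$. Following the splitting idea of Athreya and Ney (1978) and Nummelin (1978), we generate the moves in (4) from independent Poisson processes:

- For each leaf $i\ge2$, *resets* occur at rate $c_0\rho$. Each has a mark $z$, uniform on $[h+1,H]$, and attaches leaf $i$ to the line of leaf 1 at time $z$.
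- *Ordinary points* occur at rate $\Gamma\rho$, where $\Gamma=8n^2(H+1)$. At each, a move is drawn with density $q/\Gamma$, or $(q-c_0)/\Gamma$ for a move that a reset could make. With the remaining probability, which is at least $1/2$, nothing happens.

These marked points form the *skeleton*. Its law does not depend on $\sigma$.

A *run* is a sequence of $n-1$ consecutive skeleton points that reset leaves $2,\dots,n$ in that order. High moves preserve coalescence times below $H$, so the gene tree at the end of a run is determined by its marks. We call this position a *regeneration*. Regenerations divide $[0,L]$ into *blocks*, which are independent given the skeleton.

For an interval, let $\ell$ be its length and let $N$ be one plus its number of ordinary points. Disjoint intervals of length $1/\rho$ contain runs independently, each with probability at least $c$. Thus $N$ and $\rho\ell$ have bounded moments of every order for the block covering a given position. Grouping blocks by the interval of length $1/\rho$ in which they begin gives

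$$E\Big[\Big(\sum_{\rm blocks}(N+\rho\ell)^2\Big)^2\Big]\le C(1+\rho L)^2. \tag{6}$$

**Decay of correlations.** Put $R=\rho|x-y|$. Let $b(R)$ bound $|{\rm Cov}(F(g_x),G(g_y))|$ for all $|F|,|G|\le1$. Under UL, we can take $b(R)=0$ for $R>1$.

Under SMC′, two copies driven by the same skeleton can be made to agree after the first run. Conditioning on everything to the left of $x$ therefore changes the law of everything to the right of $y>x$ by at most $Ce^{-cR}$ in total variation. In particular, we can take $b(R)=Ce^{-cR}$.

Under ARG, we can take $b(R)=C(1+R)^{-1/2}$. To see this, follow the two positions backward in time. Each genealogy is a multispecies coalescent with respect to the joint filtration. The conditional expectations of $F$ and $G$ are thus bounded martingales of locally finite variation, which jump only at coalescences of their own position. Their covariance is at most four times the expected number of simultaneous coalescences. The expected number $m(u)$ of lineages ancestral to both positions satisfies $m'\le n^2-Rm$. Since $T\ge1$, this gives $m(u)\le C/R$ for $u\ge0$. Simultaneous coalescences therefore occur at mean rate at most $C\min\{1/R,e^{-u}\}$, and integration gives the claim.

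Using (3) and truncating $\|g\|$, the covariance of $p_{g_x}(\alpha)$ and $p_{g_y}(\alpha)$ is at most $C\theta^2b(R)^{1/2}$ in absolute value. Let $Z=(Y-Lp_\sigma)/\sqrt L$. The counts are Poisson given the gene trees, so under $P_\sigma$,

$$E|Z|^2\le\begin{cases}1+C\kappa&\text{under UL or SMC′},\\ 1+C\kappa^{1/4}(\theta^2L)^{3/4}&\text{under ARG}.\end{cases} \tag{7}$$

### Shifting Coalescence Times

Lowering a divergence time by $\eta$ permits gene trees that were previously impossible. These have probability of order $\eta$, but we need their effect on the information in the alignment to be of order $\eta^2$. The next lemma provides this bound.

A *history* $\gamma$ records the gene trees and moves along an interval. Let $Q_\gamma$ be the law of the columns in that interval given $\gamma$. A function of the history is *coarse* if it depends only on $x\mapsto\|g_x\|$.

**Lemma 6.** *Suppose $\tau_{ij}\le\tau'_{ij}\le\tau_{ij}+\eta$ for all pairs. Under SMC′, condition on the skeleton and take an interval that begins at 0 or at a regeneration. Under UL, take one locus and put $N=1$. Let $\mu$ and $\mu'$ be the laws of the history under $\sigma$ and $\sigma'$.*

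*(a) On histories compatible with $\sigma'$, $|\log(d\mu/d\mu')|\le CN\eta$.*

*(b) For coarse $F\ge0$, $\int F\,d|\mu-\mu'|\le CN\eta\int F\,d(\mu+\mu')$.*

*(c) For a coarse event $\mathcal E$, put $P=\int_{\mathcal E}Q_\gamma\,d\mu$ and $P'=\int_{\mathcal E}Q_\gamma\,d\mu'$. If $\eta\le w:=1/(2N+2\theta\sqrt\ell)$, then*

$$\int\frac{(P-P')^2}{P'}\le C\eta^2N(N+\theta\sqrt\ell)\,\mu'(\mathcal E).$$

*Proof.* For $0\le\xi\le1/2$, let $\phi_\xi(u)$ equal $u+\xi$ on $[0,h]$ and $u$ outside $[-1,h+1]$, with linear interpolation. This map acts on a history by moving every node, and it preserves coarse functions.

Consider histories that are compatible with $\sigma'$ and whose preimages are compatible with $\sigma$. We claim that on this set the image of $\mu$ has density $\exp\{O(N(\xi+\eta))\}$ with respect to $\mu'$.

The lines at time $u$ are grouped into populations by $\sigma$ exactly as their images are grouped by $\sigma'$ at time $\phi_\xi(u)$, unless $u$ is within $\xi+\eta$ of some $\tau_{ij}$. Also, $|\phi_\xi'-1|\le\xi$, and $\phi_\xi'=1$ outside a set of length 2. The logarithms of the coalescent density and of (4), including Jacobians, therefore change by $O(\xi+\eta)$. Subtracting $c_0$ from $q\ge2c_0$ at most doubles this change.

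A move permitted in only one of the two settings has $z$ within $\xi+\eta$ of some $\tau_{ij}$. Since $q\le1$, the probability of no move at an ordinary point changes by $O(\xi+\eta)$, and this probability is at least $1/2$. Resets and high moves have the same law in both settings. Multiplying at most $N$ factors proves the claim. The case $\xi=0$ is (a).

Let $\nu$ be the restriction of $\mu$ to histories incompatible with $\sigma'$. On these histories, the minimum of $u_{ij}-\tau'_{ij}$ over all pairs and positions lies in $[-\eta,0)$. Applying $\phi_{j\eta}$ moves this minimum into $[(j-1)\eta,j\eta)$. The images for $j=1,2,\dots$ are therefore disjoint and compatible with $\sigma'$. If $\eta\le v\le1/(2N)$ and $J=\lfloor v/\eta\rfloor$, the claim gives

$$\sum_{j=1}^J\phi_{j\eta}\nu\le C\mu'. \tag{8}$$

Part (b) is trivial if $N\eta>1/2$. Otherwise, (8) with $v=1/(2N)$ gives $\int F\,d\nu\le CN\eta\int F\,d\mu'$, and (a) handles the compatible histories.

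For (c), the compatible histories contribute at most $CN^2\eta^2\mu'(\mathcal E)$, by (a). Put $P_j=\int_{\mathcal E}Q_{\phi_{j\eta}\gamma}\,d\nu$, so that the remaining part of $P$ is $P_0$. For $\xi\le w$, the Poisson likelihood formula and (3) give

$$\int Q_\gamma^2/Q_{\phi_\xi\gamma}\le\exp(C\theta^2\xi^2\ell)\le C.$$

Now use (8) with $v=w$, and then the Cauchy–Schwarz inequality twice:

$$\int\frac{P_0^2}{P'}\le C\int\frac{P_0^2}{P_1+\dots+P_J}\le\frac C{J^2}\sum_{j=1}^J\int\frac{P_0^2}{P_j}\le\frac{C\nu(\mathcal E)}J\le\frac{CN\eta^2}{w}\mu'(\mathcal E).\qquad\square$$

The entrywise maximum $\sigma\vee\sigma'$ of two sets of divergence times again defines a species tree. If $\sigma$ and $\sigma'$ are at distance $f$, then

$$c\theta f\le|p_\sigma-p_{\sigma'}|\le C\theta f. \tag{9}$$

The upper bound follows from (3) and Lemma 6(b) for a single gene tree, by comparing each species tree with $\sigma\vee\sigma'$. For the lower bound, take a normalized eigenfunction of the substitution generator with eigenvalue $-\lambda<0$. The product of its values at leaves $i$ and $j$ has mean $E\exp\{-2\lambda r(t_0+\theta u_{ij})\}$, where $r$ is the rate multiplier. This mean decreases in $\tau_{ij}$ at rate at least $c\theta$.

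### Proof of Lemma 1

We use the truncated second moment method (see Ingster and Suslina 2003). Replace $p_g$ by $p_\sigma$ wherever $\|g\|>K$, and call the resulting law $P^K$. By (3) and convexity, the squared Hellinger distance between $P_\sigma$ and $P^K$ is at most $CD^2e^{-K/2}$.

Put $a_g=(p_g/p_\sigma-1)\mathbf 1\{\|g\|\le K\}$, regarded as an element of $L^2(p_\sigma)$. For two independent gene tree processes $g$ and $g'$,

$$\int\frac{(P^K)^2}{Q_\sigma}=Ee^{W},\qquad W=\int_0^L\langle a_{g_x},a_{g'_x}\rangle\,dx.$$

Here $|W|\le CD^2K^2$ and $EW=L\|Ea_g\|^2\le CD^2e^{-K/2}$. In all three models, $b(R)\le CR^{-1/2}$, so

$${\rm Var}\,W\le CK^4\theta^4L^2(\rho L)^{-1/2}\le CK^4D^3\kappa^{1/2}.$$

Let $\kappa\to0$ and then $K\to\infty$. Then $Ee^W\to1$, and the lemma follows. $\square$

### Proof of Lemma 2

Take densities with respect to one fixed $Q_\sigma$. On an alignment with $K$ columns, every $Q_\gamma$ has density between $C^{-K}$ and $C^K$. By Lemma 6(b), all the likelihoods below are Lipschitz in $s$, with integrable Lipschitz constants. For almost every $s$, they can therefore be differentiated almost everywhere and under the integral sign. Fix such an $s$, and write $p=p_{\sigma_s}$.

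We use three standard facts. Fisher information does not decrease when more variables are observed. It adds over independent observations. By Fatou's lemma, it is at most the lower limit of $\eta^{-2}\int(P_{s-\eta}-P_s)^2/P_s$ as $\eta\to0$.

For (1), reveal the skeleton and apply Lemma 6(c) to each block. Since $\theta\sqrt\ell=\sqrt{\kappa\rho\ell}$, the bound follows from (6). Under UL, apply Lemma 6(c) to each locus.

For (2), put $A=\kappa^{-1/16}$, and define $|v|_*^2=\sum_\alpha v(\alpha)^2/p(\alpha)$. The information in one column is $i=|\partial_sp|_*^2$, which is at most $C\theta^2$ by (9). We will prove

$$I(s)\le Li+C(1+\theta^2L)/A. \tag{10}$$

This suffices. Indeed, $S^\circ=\sum_\alpha Y_\alpha\,\partial_sp(\alpha)/p(\alpha)$, and differentiating $EY=Lp$ gives $E[SS^\circ]=Li$. Conditioning on the gene trees, as for (7), gives $E(S^\circ)^2\le Li+C\kappa\theta^2L$. Expanding $E(S-S^\circ)^2$ then yields (2).

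For bounded $A$, (10) follows from (1), so we may assume that $A$ is large.

**Step 1: independent segments.** Divide the genome into cells of length $A^2/\rho$, and call the first $A/\rho$ of each cell its *buffer*. Reveal the skeleton only inside the buffers, and denote this information by $\mathcal G$. Cut the genome at the end of the first run contained in each buffer, if there is one. This gives at most $2+\rho L$ *segments*, which are independent given $\mathcal G$. Under UL, the segments are the loci and $\mathcal G$ is trivial.

Let $V$ be the maximum of $\|g_x\|$ on a segment. Call the segment *bad* if $\ell>2A^2/\rho$, $N>A^3$, or $V>A$, and *good* otherwise. Reveal also which segments are bad.

For the segment beginning at 0 or in a given buffer, the $m$th moments of $N$ and $\rho\ell$ are $O(A^{2m})$. It is bad with probability at most $Ce^{-cA}$. Indeed, the next buffer lacks a run with at most this probability. Otherwise, the segment lies in a fixed interval of length $2A^2/\rho$, where (5) and the Poisson tail bound apply.

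The information in a segment is the sum of a contribution from bad outcomes and one from good outcomes. By convexity and Lemma 6(c), the expected contribution from bad outcomes is at most

$$C\,E\big[N(N+\theta\sqrt\ell);\ \text{bad}\big]\le Ce^{-cA}.$$

The same argument bounds the expected contribution from good outcomes on the event $\Pr(\text{bad}\mid\mathcal G)>1/A$, because that event has probability at most $CAe^{-cA}$. Summed over segments, these terms are at most $C(1+\rho L)e^{-cA}\le C(1+\theta^2L)/A$.

**Step 2: good outcomes.** Condition on $\mathcal G$, and take a segment with $\Pr(\text{bad}\mid\mathcal G)\le1/A$. Let $\bar p_x(\alpha)$ be the geometric mean of $p_{g_x}(\alpha)$ under $\sigma_s$, given that the segment is good. Because $\theta^2\le\kappa$, (3) gives

$$|\bar p_x-p|\le C\theta A\le C/A,\qquad 0\le1-\sum_\alpha\bar p_x(\alpha)\le C\theta^2A^2.$$

Let $\bar Q$ be the Poisson law of columns with intensity $\bar p_x(\alpha)$. By Jensen's inequality, the joint density of the columns and a good outcome is at least

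$$(1-1/A)\,e^{-C\theta^2A^2\ell}\,\bar Q\ge(1-C/A)\,\bar Q. \tag{11}$$

Put $a_\gamma(x,\alpha)=p_{g_x}(\alpha)/\bar p_x(\alpha)-1$, and write $\|a\|_2^2=\int\sum_\alpha a^2\bar p_x\,dx$. For good histories, $\|a_\gamma\|_2^2\le C\kappa A^4$. For all histories, $\|a_\gamma\|_2\le CV$.

Let $\mathcal I(a)$ be the sum of $a$ over the columns, centered under $\bar Q$. The Poisson moment formulas show that $\mathcal I$ is a linear isometry into $L^2(\bar Q)$ and that

$$\big\|Q_\gamma/\bar Q-1-\mathcal I(a_\gamma)\big\|_{L^2(\bar Q)}^2=e^{\|a_\gamma\|_2^2}-1-\|a_\gamma\|_2^2 .$$

For good histories, the right side is at most $(C\kappa A^4)^2$.

Let $\Delta$ be $\eta^{-1}$ times the difference between the conditional laws of the skeleton and history at $s$ and at $s-\eta$. This signed measure has total mass zero. Put

$$m_x=\int p_{g_x}\,d\Delta,\qquad \beta=\int_{\rm bad}V\,d|\Delta|.$$

Lemma 6(b) gives $|\Delta|(\text{good})\le CA^3$. Together with (5) and Step 1, it also gives $E\beta^2\le Ce^{-cA}$ over the segments under consideration. Since $\int a_\gamma\,d\Delta=m/\bar p$ and $|\Delta(\text{good})|\le\beta$,

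$$\Big\|\int_{\rm good}\frac{Q_\gamma}{\bar Q}\,d\Delta\Big\|_{L^2(\bar Q)}\le\|m/\bar p\|_2+C\beta+C\kappa A^7 .$$

By (11), the information from good outcomes is at most the lower limit, as $\eta\to0$, of

$$(1+C/A)\int|m_x|_*^2\,dx+CA\beta^2+C\kappa^2A^{15}. \tag{12}$$

We have $\kappa A^{15}=1/A$ and $\kappa\rho=\theta^2$. After summing over segments and taking expectations, the last two terms therefore contribute at most $C(1+\theta^2L)/A$.

**Step 3: the main term.** Under UL, $m_x=(p_{\sigma_s}-p_{\sigma_{s-\eta}})/\eta$, and (10) follows at once.

Under SMC′, write $m_x=E[\delta_x\mid\mathcal G]$, where $\delta_x$ is the corresponding difference quotient given the entire skeleton. Then $E\delta_x\to\partial_sp$. Apply Lemma 6(b) from the last regeneration before $x$, or from 0 if there is none. With (3), this gives $E|\delta_x|^4\le C\theta^4$. In particular, $E|m_x|_*^2\le C\theta^2$ for all $x$.

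Suppose that $[x-A/\rho,x]$ meets no buffer, and let $O$ be the event that it contains a run. Then $\delta_x\mathbf 1_O$ depends only on the skeleton in this interval, so it is independent of $\mathcal G$. Because $\Pr(O^c)\le Ce^{-cA}$,

$$E|m_x|_*^2\le|E\delta_x|_*^2+C\theta^2e^{-cA}.$$

The remaining positions have total length at most $2A/\rho+2L/A$. They contribute at most $C(\kappa A+\theta^2L/A)$. Summing (12) and applying Fatou's lemma proves (10). $\square$

### Proof of Theorem 3

For two candidates, put $\Lambda=\log(P_\sigma/P_{\sigma'})$ and $\Lambda^\circ=\log(Q_\sigma/Q_{\sigma'})$, and define

$$\zeta(\sigma,\sigma')=E_\sigma\min\{1,\ e^{-\Lambda^\circ},\ |\Lambda-\Lambda^\circ|\}.$$

Let $\pi$ be the prior, and let $w$ and $w^\circ$ be the exact and supermatrix posteriors. Then

$$\varepsilon=\sum_\sigma\pi_\sigma E_\sigma\Big(1-\frac{w^\circ_\sigma}{w_\sigma}\Big)_+,\qquad 1-\frac{w^\circ_\sigma}{w_\sigma}=\sum_{\sigma'}w^\circ_{\sigma'}\big(1-e^{\Lambda^\circ-\Lambda}\big).$$

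Since $w^\circ_{\sigma'}\le\min\{1,e^{-\Lambda^\circ}\pi_{\sigma'}/\pi_\sigma\}$, it follows that

$$\varepsilon\le\sum_{\sigma\ne\sigma'}\max(\pi_\sigma,\pi_{\sigma'})\,\zeta(\sigma,\sigma')\le2k\max\zeta .$$

Let $\sigma$ and $\sigma'$ be at distance $f$, and put $d=\theta f\sqrt L$. By (3) and (9),

$$cd^2-Cd|Z|\le\Lambda^\circ\le Cd^2+Cd|Z|. \tag{13}$$

Chebyshev's inequality then gives

$$\zeta\le C(1+E|Z|^2)/d^2. \tag{14}$$

For a second bound, let $G=\{|Z|\le D\}$ and $R_\sigma=P_\sigma/Q_\sigma$. Because $\min\{1,|y|\}\le2|e^{-y}-1|$,

$$\zeta\le\frac{E|Z|^2}{D^2}+2\int_GQ_\sigma\,|R_{\sigma'}-R_\sigma|. \tag{15}$$

(a) If $d>D$, then (7) and (14) give $\zeta\le C/D^2$. Suppose that $d\le D$. The times $\max\{\tau_{ij},\tau'_{ij}-f+s\}$, for $0\le s\le f$, form a rising path from $\sigma$ to $\sigma\vee\sigma'$. There is a similar path from $\sigma'$. Every tree on these paths is within $2f$ of $\sigma$, so (13) gives $Q_\sigma\le e^{CD^2}Q_{\sigma_s}$ on $G$.

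Along each path, $\partial_sR_{\sigma_s}=(S-S^\circ)R_{\sigma_s}$. By (2), the integral in (15) is at most

$$Ce^{CD^2}f\,\kappa^{1/32}\sqrt{1+\theta^2L}\le Ce^{CD^2}(h+D)\,\kappa^{1/32}.$$

Choose $D^2$ to be a sufficiently small multiple of $\log(1/\kappa)$. In both cases, $\zeta\le C/\log(1/\kappa)$.

(b) Now $f$ is fixed. If $\theta^2L>D^2\ge1$ and $\kappa\le1$, then (7) and (14) give $\zeta\le Cf^{-2}D^{-1/2}$. If $\theta^2L\le D^2$, the integral in (15) is at most

$$\int|P_\sigma-Q_\sigma|+e^{CD^2}\int|P_{\sigma'}-Q_{\sigma'}|,$$

which tends to 0 by Lemma 1. In this range, $E|Z|^2\le1+o(1)$ by (7). Let $\kappa\to0$ and then $D\to\infty$.

Finally, the two posterior expected losses of any decision differ by at most the total variation distance between the posteriors. This gives the statement about risk. $\square$

### Proof of Corollary 4

On the species tree $((AB)C)$, the patterns $xyx$ and $yxx$ are equally probable. The pattern $xxy$ is more probable than either, because $A$ differs from $B$ less often than from $C$. The probabilities of $xxx$ and $xyz$ are the same for all three labelings. The SMRT rule therefore maximizes the supermatrix posterior, and Theorem 3 applies with 0–1 loss. $\square$

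### Proof of Theorem 5

Let $\sigma_1=((AB)C)$, let $\sigma_2$ and $\sigma_3$ be the other labelings, and let $\sigma_0$ be the star tree with divergence time $h$. If the law of the data under each $\sigma_j$ is within $1/6$ in total variation of its law under $\sigma_0$, then every method errs with probability at least $1/2$.

**Lower bound in (a).** Integrating $E|S|$ along the rising path from $\sigma_j$ to $\sigma_0$ bounds this distance by $f\,{\rm ess\,sup}\sqrt{I(s)}$. If $\kappa\le1$, then (10) gives $I(s)\le C(1+\theta^2L)$, which suffices.

Suppose that $\kappa>1$ and $L\le cL_{\rm all}$. If $f\sqrt\kappa<1$, then $\rho L\le3c/(f^2\sqrt\kappa)$, and (1) gives $f^2I(s)\le C(f+c)$. If $f\sqrt\kappa\ge1$, then $\rho L\le3c/f$. Lemma 6(b), applied to $[0,L]$ with $F=1$, then bounds the distance by $Cf(1+\rho L)\le C(f+c)$. In either case, the distance is below $1/6$ when $f$ and $c$ are small.

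**Upper bound in (b).** Under $\sigma_1$, the count of $xxy$ exceeds each competing count by at least $c\theta fL$ in expectation. By (7), each difference has variance at most $CL(1+\kappa)$. Chebyshev's inequality gives the result. This also proves the upper bound in (a) when $\kappa$ is bounded.

**Upper bound in (a) for large $\kappa$.** We adapt the lower-tail test of Mossel and Roch (2017) to windows of length $1/\rho$. Given the gene trees, the number of differences between $A$ and $B$ in a window is Poisson, with mean at most $1/\rho$. Let $m_0$ be this mean when $u_{AB}=h$ throughout. Let $W$ be the indicator that there are at most $m_0$ differences, and write $E_j$ for expectation under $\sigma_j$.

Suppose that $u_{AB}\ge h$ throughout the window and $u_{AB}\ge h+v$ on at least half of it, where $v\le1$. The mean then exceeds $m_0$ by at least $c\theta v/\rho$, so

$$\Pr(W=1\mid\text{gene trees})\le C/(\kappa v^2). \tag{16}$$

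Under $\sigma_0$, Markov's inequality shows that the hypothesis of (16) fails with probability at most $2v$. Summing over dyadic values of $v$ gives $E_0W\le C\kappa^{-1/2}$.

In the first window, $N-1$ is Poisson with bounded mean. By Lemma 6(a), the contribution to $E_jW$ from histories compatible with $\sigma_0$ differs from $E_0W$ by at most

$$E_0\big[(e^{CNf}-1)W\big]\le Cf\kappa^{-1/4}.$$

The other histories contain a node in $[h-f,h)$ and have probability at most $Cf$.

Under $\sigma_1$, with probability at least $cf$ the window starts with $u_{AB}<h$ and contains no skeleton point. The Poisson mean is then below $m_0$, so these histories contribute at least $cf$ to $E_1W$.

Under $\sigma_2$ or $\sigma_3$, we have $u_{AB}\ge h$. Take $v=\kappa^{-1/3}$. Nodes below $h+1$ are created only at position 0 or at ordinary points, with bounded conditional densities. The probability of having nodes in both $[h-f,h)$ and $[h,h+v]$ is thus at most $Cfv$. If there is no node in $[h,h+v]$, then (16) applies. The incompatible histories therefore contribute at most $Cf\kappa^{-1/3}$.

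For large $\kappa$, it follows that $E_1W-E_jW\ge cf$ for $j=2,3$. Also, $E_jW\le C(\kappa^{-1/2}+f)$ for all $j$. By the total variation mixing bound, indicators $r$ windows apart have covariance at most $Ce^{-cr}E_jW$. Their average over $m$ windows thus has variance at most $C(\kappa^{-1/2}+f)/m$.

This average separates $\sigma_1$ from the other two trees, with error at most $0.01$, once $m\ge C(\kappa^{-1/2}+f)/f^2$. That condition holds when $L\ge CL_{\rm all}$. Applying the test to each of the three pairs completes the proof of (a).

**Lower bound in (b).** For $\kappa\le1$, this follows from (a). For $\kappa>1$, it is enough to show that the laws of $Y$ under $\sigma_1$ and $\sigma_0$ are within $Cf\sqrt{1+\rho L}$ in total variation.

Put $\theta'=4\theta/3$. For a gene tree with node times $u_1<u_2$, let $z_j=(1-e^{-\theta'u_j})/\theta'$. For each topology, the JC pattern probabilities are linear combinations of $1$, $e^{-2\theta'u_1}$, $e^{-2\theta'u_2}$, and $e^{-\theta'(u_1+2u_2)}$. They are therefore linear in the vector $\Phi(g)\in\mathbb R^{27}$ with coordinates

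$$\mathbf 1\{g\text{ has topology }i\}\,z_1^az_2^b,\qquad 1\le i\le3,\quad 0\le a,b\le2.$$

Given the gene trees, the counts are independent Poisson variables whose means are determined by $M=\int_0^L\Phi(g_x)\,dx$. It suffices to compare the two laws of $M$.

Choose nine pairs $(u_1,u_2)$ forming a $3\times3$ grid in $(h+1,H)^2$, with $u_1<u_2$. With the three topologies, this gives 27 *anchor* trees. By the Vandermonde formula, their vectors $\Phi$ form a basis. The matrix of this basis and its inverse are bounded uniformly in $\theta\le1$. The same is true if each anchor is moved within a small fixed neighborhood.

Condition on the regeneration positions and on the order, types, and marks of the skeleton points. The blocks remain independent, and the interior points of each block are uniform order statistics. Call a block *special* if it begins at a regeneration, has length between $1/\rho$ and $2/\rho$, and consists of 54 ordinary points followed by a run. The number $B$ of special blocks dominates a binomial variable with $\lfloor\rho L/3\rfloor$ trials and success probability $c$. Hence $E(1+B)^{-1}\le C/(1+\rho L)$.

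Two moves of terminal branches lead from any tree into the neighborhood of any anchor. Thus, under either species tree, a special block has probability at least $c$ of visiting all 27 neighborhoods with all nodes in $[h+1,H]$. No high move is then possible. Given these moves, the spacings of the points are still uniform on a simplex.

With probability at least $c$, the 27 spacings assigned to the anchors have total length at least $1/(4\rho)$. Given the other spacings, they are uniform on a simplex of dimension 26. This simplex is mapped affinely, with bounded distortion, to the block's contribution to $M$. Its image lies in a translate of the hyperplane $\mathcal V$ on which the three coordinates with $a=b=0$ sum to zero.

Consequently, with probability $c$ each special block contributes an independent summand that is uniform on a fixed cube of side $c/\rho$ in $\mathcal V$. In each coordinate of the cube, a sum of $j$ such summands has a unimodal density bounded by $C\rho/\sqrt j$. Translating the sum over all blocks but one by $y\in\mathcal V$ therefore changes its law, in total variation, by at most

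$$C(1+\rho|y|)/\sqrt{1+B}. \tag{17}$$

This bound holds whichever of $\sigma_0$ and $\sigma_1$ is used in each block.

Now replace $\sigma_0$ by $\sigma_1$ one block at a time, as in Lindeberg's method. Fix an anchor $g_*$. The contribution of a block differs from $\ell\Phi(g_*)$ by a vector $y\in\mathcal V$ with $1+\rho|y|\le CF$, where

$$F=1+\rho\int_{\rm block}\|g_x\|^4\,dx .$$

This function is coarse, and the difference between the two laws of the block has total mass zero. By (17) and Lemma 6(b), one replacement changes the conditional law of $M$ by at most $CfN\bar F/\sqrt{1+B}$. Here $\bar F$ is the sum of the conditional means of $F$ under the two species trees.

By (6), the moment bounds for the block covering each position, and Minkowski's inequality, $E(\sum_{\rm blocks}N\bar F)^2\le C(1+\rho L)^2$. Summing over blocks and applying the Cauchy–Schwarz inequality bounds the total change by $Cf\sqrt{1+\rho L}$. $\square$
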